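# Unbiased Evaluation of One-Dimensional Feynman–Kac Weights from Finitely Many Path Values: The Hardy Space Threshold

Claude

*Autonomous unpublished manuscript*

Feynman–Kac weights of the one-dimensional Wiener process are considered, the potential being a finite signed measure with compact support. The estimators use finitely many values of the path and are unbiased given the path. It is shown that finite variance and a finite mean number of values can be achieved together if and only if the potential has a density with a locally integrable Hilbert transform. If the observation times are independent of the path, as in Wagner's Poisson estimator, the exact condition is square integrability. Matching upper and lower bounds for the product of variance and mean number of values are given in both cases.

## 1. INTRODUCTION

The Feynman–Kac weight

$$F=\exp\Big(\int_0^1 c(w(s))\,ds\Big) \tag{1.1}$$

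depends on the whole path of the Wiener process $w$ (cf. [13]), whereas a simulation supplies only finitely many values of the path. Wagner [19] showed that this need not cause a systematic error if the number $N$ of values is random. The simplest of his estimators [19, Eq. (4.5)] is

$$\xi=e^{\gamma}\gamma^{-N}c(w(t_1))\cdots c(w(t_N)), \tag{1.2}$$

where the $t_i$ form a Poisson process of rate $\gamma$. It satisfies $E(\xi\mid w)=F$ and requires no smoothness of $c$. Since it uses the process only through simulated values, it applies unchanged to other Markov processes.

The second moment of (1.2) is $e^\gamma E\exp(\gamma^{-1}\int_0^1c^2(w(s))\,ds)$. In one dimension this is finite for square-integrable $c$. However, the weight (1.1) has moments of all orders for every integrable $c$, and even for point interactions. We ask how singular $c$ may be before every estimator of this kind has infinite variance or infinite mean dimension $EN$.

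Estimators related to (1.2) have been developed in lattice physics [4], in inference for diffusions [3, 8], and in light transport [14]. Jacob and Thiery [11] proved impossibility results concerning their sign. The general debiasing method of Rhee and Glynn [17] gives finite variance and finite mean cost from approximations whose root mean square error is $O(n^{-\nu})$ at cost $n$, with $\nu>1/2$. For a uniform grid, the known error bounds for occupation functionals have order $n^{-(1+s)/2}$ at Sobolev smoothness $s\in[0,1]$ (cf. [1]), and the optimal order for the local time is $n^{-1/4}$ (cf. [12, 10, 2]). These results give no estimator beyond $L^2$. Nor do they exclude one, since adaptive observation times can improve rates greatly, as they do for the minimum of $w$ [5].

In this paper we answer the question for time-independent, compactly supported potentials in one dimension. Among estimators that are unbiased given the path and whose times do not depend on it, $L^2$ is the exact limit. Thus (1.2) already covers every potential that such a method can cover. With adaptive times the exact limit is the local Hardy space: $c$ must be an integrable function whose Hilbert transform is locally integrable. For potentials of one sign this means $\int|c|\log^+|c|\,dx<\infty$. The same limit holds for algorithms that use many paths and are unbiased only in the mean, if they are to work uniformly over a class of unknown drifts. The lower bounds do not concern importance sampling of the spatial points from a known transition density.

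Section 2 contains the precise theorem and an identity for the Brownian bridge that brings in the Hilbert transform. The estimators are constructed in Section 3. The lower bounds are proved in Section 4. Examples follow in Section 5, and the scope of the results is discussed in Section 6.

## 2. BASIC PROPERTIES

Let $w$ be the standard Wiener process on $[0,1]$, $w(0)=0$, with filtration $(\mathcal F_t)$ and transition density $p_t(y-x)$. Let $L^\sigma(x)$ be its occupation density on the time interval $[\sigma,1]$, and let $L=L^0$. We write $D$ for variance, $\chi$ for indicators, and $\|Y\|_q=(E|Y|^q)^{1/q}$.

Let $c$ be a signed measure on $[-K,K]$ with total variation at most $M$. A measure is identified with its density when it has one. We consider

$$A=\int L(x)\,c(dx),\qquad F=G(A),\qquad G(z)=\sum_{n=0}^\infty \beta_n\frac{z^n}{n!},$$

where the $\beta_n$ are real, $|\beta_n|\le\kappa^{n+1}$ for some $\kappa>0$, and $G'>0$ on $R$. The choice $G=\exp$ gives (1.1), and $G(z)=z$ gives the occupation functional itself. The letter $C$ denotes positive constants depending at most on $K$, $M$, and $G$.

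The function $L^\sigma$ is a.s. continuous, and $L(x)$ is stochastically dominated by $L(0)$, which has the law of $|w(1)|$ (cf. [16, Chap. VI]). Hence

$$\|L(x)\|_q\le q^{1/2},\qquad \|A\|_q\le Mq^{1/2},\qquad q\ge1. \tag{2.1}$$

In particular, $G(A)$ and $G'(A)$ have moments of all orders.

We put

$$Hc(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{c(y)}{x-y}\,dy,\qquad \|c\|_H=\int_{-2K}^{2K}|Hc(x)|\,dx .$$

If $c$ has no density, we set $\|c\|_H=\|c\|_{L^2}=\infty$.

An *algorithm* starts from a random element $U$ independent of $w$. At each step it either chooses a time $t$ and observes $w(t)$, or stops and returns a number $\xi$. These decisions are measurable functions of $U$ and the earlier observations, and may depend on $c$ and $G$ in any way. The number $N$ of observations is a.s. finite. The algorithm is *path-unbiased* if $E(\xi\mid w)=F$ a.s. It is *nonadaptive* if $N$ and the times depend on $U$ only.

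Let $V(c)$ be the infimum of $EN\cdot D\xi$ over path-unbiased algorithms for which both factors are finite. Let $V_0(c)$ be the same infimum over nonadaptive ones. An empty infimum is $+\infty$.

We also consider the diffusions $dX=b(X)\,dt+dw$ with $b$ in the class $\mathcal B$ of smooth functions satisfying $|b|,|b'|\le1$. Let $E_bF$ be the mean of the functional $F$ for such a diffusion started at $0$. A *many-path algorithm* is defined as above, except that it may start any number of independent paths of $X$ at points of its choice, and may observe any of them at any time in $[0,1]$. It is not told $b$, and $N$ counts all its observations.

**THEOREM.** *Under the above assumptions, with infinite values allowed:*

(i) $C^{-1}(1+\|c\|_{L^2}^2)\le 1+V_0(c)\le C(1+\|c\|_{L^2}^2)$.

(ii) $C^{-1}(1+\|c\|_H^2)\le 1+V(c)\le C(1+\|c\|_H^2)$. *The upper bound is achieved by an algorithm that moves only forward in time.*

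(iii) *The condition $\|c\|_H<\infty$ holds if and only if there is a many-path algorithm with $E_b\xi=E_bF$ for all $b\in\mathcal B$ and $\sup_{b\in\mathcal B}(E_b\xi^2+E_bN)<\infty$.*

The lower bounds use the following variables. For $g\in C^2(R)\cap L^2(R)$ with $g,g',g''$ bounded, let

$$S^\sigma=\int_\sigma^1g'(w)\,dw=g(w(1))-g(w(\sigma))-\frac12\int_\sigma^1g''(w(s))\,ds .$$

This variable is bounded and has mean zero. Let $\ell_t(x,y)$ be the mean of $g(y)-g(x)-\frac12\int_0^tg''(w(s))\,ds$ for the Brownian bridge of duration $t$ from $x$ to $y$.

**PROPOSITION 1.** *Let $\Theta$ be exponential with mean one, and let $v_-<v_+$ be the roots of $(v-x)(v-y)=t\Theta/2$. Put $R_t(x,y)=E(g(v_+)+g(v_-))$. Then*

(i) $\ell_t(x,y)=2g(y)-R_t(x,y)$;

(ii) $\int_0^1p_t(y-x)\,|R_t(x,y)|\,dt\le2\|g\|_{L^2}$;

(iii) *if $g=H\varphi$, where $\varphi\in C_c^\infty(R)$ is real and $|\varphi|\le1$, then*

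$$D\,\ell_t(x,Z)\le55,\qquad D\big(\ell_t(x,Z)+\ell_u(Z,y)\big)\le55$$

*for all real $x,y$, all $t,u>0$, and every Gaussian variable $Z$.*

*Proof.* The mean occupation density of the bridge is

$$m(v)=\frac{1}{p_t(y-x)}\int_0^tp_s(v-x)p_{t-s}(y-v)\,ds=\frac1{p_t(y-x)}\int_{|v-x|+|v-y|}^\infty p_t(z)\,dz .$$

The two integrals agree because they have the same Laplace transform in $t$. Thus $m$ is constant between $x$ and $y$. For $v>\max(x,y)$,

$$m'(v)=-2\,\frac{p_t(2v-x-y)}{p_t(y-x)}=-2e^{-2(v-x)(v-y)/t}=-2P(v_+>v). \tag{2.2}$$

Similarly, $m'(v)=2P(v_-<v)$ for $v<\min(x,y)$. Integration by parts gives

$$-\frac12\int g''m\,dv=\frac12\int g'm'\,dv=g(x)+g(y)-R_t(x,y),$$

which proves (i).

By (2.2), the density of $v_+$ multiplied by $p_t(y-x)$ equals $2zp_t(z)/t$, where $z=2v-x-y$. Since $zp_t(z)/t$ is the density of the first passage time of $w$ to $z$, its integral over $0<t<1$ is at most $e^{-z^2/2}$. The root $v_-$ is treated symmetrically. The left side of (ii) is therefore at most

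$$\int_0^\infty\big(|g(\max(x,y)+u)|+|g(\min(x,y)-u)|\big)\,2e^{-2u^2}\,du\le(2\sqrt\pi)^{1/2}\|g\|_{L^2}.$$

This proves (ii).

For (iii), let $f(z)=\pi^{-1}\int\varphi(v)(z-v)^{-1}dv$. This function is analytic in the upper half-plane and extends to a bounded continuous function on its closure. It satisfies $|\operatorname{Im}f|\le1$, and $\operatorname{Re}f=g$ on $R$.

Fix $x\in R$ and $\lambda>0$. The equation $(v-x)(v-z)=\lambda$ is Boole's transformation $z=v-\lambda/(v-x)$, and it implies

$$\operatorname{Im}z=\big(1+\lambda|v-x|^{-2}\big)\operatorname{Im}v .$$

So both roots $v_\pm(z)$ lie in the upper half-plane when $z$ does. The sum $f(v_+(z))+f(v_-(z))$ is bounded and continuous on the closed half-plane. It is analytic inside, because the single point where the roots coincide is a removable singularity. Its imaginary part is bounded by $2$. These properties survive averaging over $\lambda=t\Theta/2$.

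By (i) and the symmetry of $R_u$, the function $z\mapsto\ell_t(x,z)+\ell_u(z,y)$ is thus the real part on $R$ of a bounded analytic function $\Phi$, continuous up to the boundary, with $|\operatorname{Im}\Phi|\le6$. The same holds for $z\mapsto\ell_t(x,z)$.

Let $Z$ have mean $z_0$ and variance $s^2>0$, and let $Z'$ be Cauchy with centre $z_0$ and scale $s$. Poisson's formula for $\Phi$ and $\Phi^2$ gives $E\Phi(Z')^2=(E\Phi(Z'))^2$. Taking real parts,

$$D\operatorname{Re}\Phi(Z')=D\operatorname{Im}\Phi(Z')\le36 .$$

The density of $Z$ is at most $(2\pi/e)^{1/2}$ times that of $Z'$. Hence $D\operatorname{Re}\Phi(Z)\le36(2\pi/e)^{1/2}<55$. ∎

Next we compute the covariance of $F$ and $S^\sigma$, using the expansion that underlies [19, Proposition 1].

**PROPOSITION 2.** *Let $\sigma\in\{0,1/2\}$ and $\rho_\sigma(x)=E(G'(A)L^\sigma(x))$. Then*

(i) $\big|E(FS^\sigma)-2\int g\rho_\sigma\,dc\big|\le C\|g\|_{L^2}$;

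(ii) $C^{-1}\le\rho_\sigma(x)\le C$ *and* $|\rho_\sigma(x)-\rho_\sigma(y)|\le C|x-y|^{1/2}$ *for* $x,y\in[-2K,2K]$.

*Proof.* Suppose first that $c$ has a bounded density. For $n\ge1$,

$$\frac{E(A^nS^\sigma)}{n!}=\int_{0<t_1<\dots<t_n<1}E\Big(S^\sigma\prod_{k=1}^nc(w(t_k))\Big)\,dt_1\cdots dt_n .$$

Put $t_0=0$ and $u_i=\max(t_{i-1},\sigma)$. Conditioning on $w(\sigma),w(t_1),\dots,w(t_n)$ replaces $S^\sigma$ by

$$\sum_{i:\,t_i>\sigma}\big[\,2g(w(t_i))-R_{t_i-u_i}(w(u_i),w(t_i))\,\big].$$

By symmetry, the terms $2g(w(t_i))$ together contribute

$$\frac{2}{(n-1)!}\,E\Big(A^{n-1}\int gL^\sigma\,dc\Big).$$

To bound the $i$th remaining term, take absolute values and use the variables $\Delta_k=t_k-t_{k-1}$. Condition successively backward in time. Each factor with $k\ne i$ contributes at most $M(2\pi\Delta_k)^{-1/2}$. The factor with $k=i$, together with $R$, contributes at most $2M\|g\|_{L^2}$ after integration over $\Delta_i$, by Proposition 1(ii). Dirichlet's integral over $\sum_{k\ne i}\Delta_k<1$ then bounds the term by

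$$2M^n\|g\|_{L^2}\big/\Gamma((n+1)/2).$$

Summing over $i$, multiplying by $\beta_n$, and summing over $n$ gives (i), with a constant independent of $K$. Summation under the expectation is justified by (2.1).

For general $c$, convolve with a smooth probability density concentrating at $0$. The total variation remains at most $M$. The variables $A$ and $\int gL^\sigma dc$ converge a.s., and (2.1) gives uniform integrability. Thus (i) passes to the limit.

Tanaka's formula gives $\|L^\sigma(x)-L^\sigma(y)\|_2\le C|x-y|^{1/2}$ on $[-2K,2K]$. The upper bounds in (ii) follow by the Schwarz inequality. Finally, for $T>0$,

$$\rho_\sigma(x)\ge\min_{|z|\le T}G'(z)\,\Big(EL^\sigma(x)-\|L(x)\|_2\,P(|A|>T)^{1/2}\Big).$$

Here $EL^\sigma(x)=\int_\sigma^1p_t(x)\,dt$ is bounded below on $[-2K,2K]$, and the subtracted term is at most $2M/T$. A large $T$ gives the lower bound. ∎

## 3. UNBIASED ESTIMATORS

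An *atom of width $r$* is a measurable function $a$ supported in an interval $J$ of length $r$, with $|a|\le1/r$ and $\int a\,dx=0$. We first estimate $A[a]=\int_0^1a(w(s))\,ds$ for $r=2^{-m}$, $m\ge0$.

For $m\le j\le2m$ put $h_j=2^{-j}$ and $d_j=2^{(2m-j)/4}$. Then

$$h_j^{1/2}=rd_j^2\le d_j^{-2}. \tag{3.1}$$

A dyadic time interval $I$ of length $h_j$ is said to have level $j$. Let $s_I$ be its left endpoint, and let

$$Y_I=h_j^{-1/2}\operatorname{dist}(w(s_I),J).$$

The algorithm treats the intervals of level $m$ from left to right. An interval of level $j<2m$ with $Y_I\le d_j$ is halved, and its halves are treated in the same way, the left one first. Any other interval is *final*. In each final interval a uniform point $\tau_I$ is drawn independently, and the output is

$$\eta=\sum_{I\text{ final}}|I|\,a(w(\tau_I)). \tag{3.2}$$

The path is observed only at the points $s_I$ and $\tau_I$ of final intervals, in increasing order.

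**PROPOSITION 3.** *The estimator* (3.2) *satisfies, with absolute constants $C$,*

(i) $E(\eta\mid w)=A[a]$;

(ii) $\|E(N\mid w)\|_2\le C/r$;

(iii) $\|E(\eta^2\mid w)\|_q\le Cq^2r$ *for* $q=1,2,\dots$.

*Proof.* The partition into final intervals is determined by $w$, which gives (i).

We use two elementary facts. The first is the moment bound of Kac and Khas'minskii (cf. [15]). If $y\ge0$ is progressively measurable, $X=\int_0^1y(s)\,ds$, and $E(\int_t^1y(s)\,ds\mid\mathcal F_t)\le Q$ for all $t$, then

$$EX^q\le q!\,Q^{q-1}EX. \tag{3.3}$$

To see this, order the $q$ integration variables and condition backward. The same argument applies to sums of nonnegative adapted variables, with the current term included in the conditional bound.

The second fact concerns the intervals of one level, of length $h\ge r^2$. For measurable $\psi:[0,\infty)\to[0,1]$, the bound $p_s\le(2\pi s)^{-1/2}$ gives

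$$\sum_{I:\,s_I\ge t}E(\psi(Y_I)\mid\mathcal F_t)\le1+\sum_{k=1}^{1/h}\frac{r+2h^{1/2}\int_0^\infty\psi}{(2\pi kh)^{1/2}}\le Ch^{-1/2}\Big(1+\int_0^\infty\psi\Big). \tag{3.4}$$

The number of halved intervals of level $j$ is at most $\sum_I\chi(Y_I\le d_j)$, the sum running over all intervals of that level. By (3.4), (3.3), and (3.1), its $L^2$ norm is at most $Cd_jh_j^{-1/2}=C/(rd_j)$. The number of final intervals is $1/r$ plus the number of halvings, and each needs two observations. Since $\sum_jd_j^{-1}\le C$, assertion (ii) follows.

For (iii), let $O_I=\int_I\chi_J(w(s))\,ds$ and $O=O_{[0,1]}$. By (2.1), $\|O\|_q\le rq^{1/2}$. Independence of the $\tau_I$ gives

$$E(\eta^2\mid w)\le A[a]^2+\sum_{I\text{ final}}\frac{|I|}{r^2}O_I\le A[a]^2+O+\sum_{j=m}^{2m-1}d_j^4X_j, \tag{3.5}$$

where $X_j=\sum_IO_I\,\chi(Y_I>d_j)$, again over all intervals of level $j$.

Let $u'(x)=2\int_{-\infty}^xa$. Since $a$ has mean zero, $|u'|\le\chi_J$. The Itô–Tanaka formula gives

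$$A[a]=u(w(1))-u(0)-\int_0^1u'(w)\,dw .$$

A continuous martingale $Z$ with $Z_0=0$ satisfies $\|Z_1\|_k\le2k^{1/2}\|\langle Z\rangle_1^{1/2}\|_k$ for $k\ge2$ (see [6]). Hence

$$\|A[a]^2\|_q\le2r^2+16q\|O\|_q\le Cq^{3/2}r .$$

It remains to bound $X_j$. Write $h=h_j$ and $d=d_j$. The Gaussian density gives

$$\chi(Y_I>d)\,E(O_I\mid\mathcal F_{s_I})\le rh^{1/2}e^{-Y_I^2/2}\chi(Y_I>d)\le rh^{1/2}e^{-d^2/4}e^{-Y_I^2/4}.$$

By (3.4), the intervals with $s_I\ge t$ contribute at most $Cre^{-d^2/4}$ to $E(X_j\mid\mathcal F_t)$. The part after $t$ of the interval containing $t$ contributes at most $rh^{1/2}\le rd^{-2}$. Thus (3.3) applies with $Q=Crd^{-2}$, and for $C$ large enough we also have $EX_j\le Qe^{-d^2/8}$. Consequently,

$$\sum_jd_j^4\|X_j\|_q\le Cqr\sum_jd_j^2e^{-d_j^2/(8q)}\le Cq^2r,$$

because the $d_j^2$ form a geometric progression. Insertion into (3.5) proves (iii). ∎

The product of the bounds for cost and second moment does not depend on the width of the atom. This allows us to superpose atoms of all widths.

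**PROPOSITION 4.** (i) *If $\|c\|_H<\infty$, there is a path-unbiased algorithm, moving only forward in time, with*

$$\|E(\xi^2\mid w)\|_2\le C,\qquad\|E(N\mid w)\|_2\le C(1+\|c\|_H^2).$$

(ii) *If $\|c\|_{L^2}<\infty$, there is a nonadaptive path-unbiased algorithm with $E\xi^2\le C$ and $EN\le C(1+\|c\|_{L^2}^2)$.*

*Proof.* Put $\alpha=(16\kappa^2e^2)^{-1}$. Suppose that an algorithm returns $\zeta$ with

$$E(\zeta\mid w)=A,\qquad\|D(\zeta\mid w)\|_q\le\alpha q^2,\quad q=1,2,\dots. \tag{3.6}$$

As in [19, 8], we select one term of the power series at random. Choose $n\ge0$ with probability $2^{-n-1}$, run the algorithm $n$ times on the same path with independent random numbers, and return

$$\xi=\frac{2^{n+1}\beta_n}{n!}\,\zeta_1\cdots\zeta_n .$$

By (2.1) and (3.6), $\|E(\zeta^2\mid w)\|_{2n}\le4M^2n+4\alpha n^2$. Using $n!\ge(n/e)^n$, we obtain

$$\|E(\xi^2\mid w)\|_2\le\sum_{n\ge0}\frac{2^{n+1}\beta_n^2}{n!^2}\big\|E(\zeta^2\mid w)^n\big\|_2\le2\kappa^2\Big(1+\sum_{n\ge1}\Big(\frac12+\frac{8\kappa^2e^2M^2}{n}\Big)^n\Big)\le C.$$

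In particular, $\xi$ is integrable and $E(\xi\mid w)=G(A)$. Since $n$ has mean one, $E(N\mid w)$ is the same for $\xi$ as for $\zeta$. So it suffices to construct $\zeta$.

For (ii), let $\zeta$ be the average of $c(w(\tau))$ over $k=1+\lfloor\|c\|_{L^2}^2/\alpha\rfloor$ independent uniform times $\tau$. Then $D(\zeta\mid w)\le k^{-1}\int c^2L\,dx$, and (2.1) gives (3.6).

For (i), we use Coifman's atomic decomposition [7]. It states that if $f$ and $Hf$ are integrable on $R$, then $f=\sum\lambda_ka_k$ in $L^1$, where the $a_k$ are atoms and $\sum|\lambda_k|\le C(\|f\|_{L^1}+\|Hf\|_{L^1})$.

Apply this to $f=c-(2K)^{-1}(\int c)\chi_{[-K,K]}$. This function has mean zero, so $|Hf(x)|\le Cx^{-2}$ for $|x|\ge2K$, and $\|Hf\|_{L^1}\le C(1+\|c\|_H)$. Collect $c-f$ and the atoms of width greater than $1$ into one bounded function. Round the other widths up to powers of $2$, which at most doubles their coefficients. We get

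$$c=\sum_{k\ge0}\lambda_ka_k,\qquad\lambda_k\ge0,\qquad1\le\Lambda:=\sum_k\lambda_k\le C(1+\|c\|_H),$$

where $|a_0|\le1$ and, for $k\ge1$, $a_k$ is an atom of dyadic width $r_k\le1$.

Let $\eta_k$, $k\ge1$, be the estimator (3.2) for $a_k$. Put $r_0=1$ and $\eta_0=a_0(w(\tau))$ with $\tau$ uniform. The conclusions of Proposition 3 then hold for all $k\ge0$.

For each $k$, generate $\eta_k$ a Poisson number of times with mean $\gamma\lambda_kr_k$, on the same path and with independent random numbers. The total number of runs is a.s. finite. Let $\zeta$ be the sum of all outputs, those of type $k$ being divided by $\gamma r_k$. Then $E|\zeta|\le C\Lambda$, and the formulas for compound Poisson sums give

$$E(\zeta\mid w)=\sum_k\lambda_kA[a_k]=A,\qquad D(\zeta\mid w)=\frac1\gamma\sum_k\frac{\lambda_k}{r_k}E(\eta_k^2\mid w).$$

The first series sums to $A$ because $L$ is a.s. bounded. By Proposition 3,

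$$\|D(\zeta\mid w)\|_q\le C_1q^2\Lambda/\gamma,\qquad\|E(N\mid w)\|_2\le C\gamma\Lambda .$$

The choice $\gamma=C_1\Lambda/\alpha$ gives (3.6) and the required cost.

Finally, the list of all runs can be drawn in advance, and each run requests its times in increasing order. By always serving the earliest pending request, we move only forward in time. ∎

Proposition 4 gives the upper bounds in parts (i) and (ii) of the Theorem. For $b\in\mathcal B$, the law of $X$ has a Girsanov density with respect to Wiener measure whose $L^2$ norm is at most $e^{1/2}$. Apply the algorithm of Proposition 4(i) to one path of $X$. It is unbiased for $E_bF$, and the Schwarz inequality bounds $E_b\xi^2$ and $E_bN$ uniformly in $b$. This proves sufficiency in part (iii).

## 4. LOWER BOUNDS

We follow the pattern of Wolfowitz's sequential Cramér–Rao inequality [20]. The variable $S^0$ is the score at $\varepsilon=0$ for the drift $\varepsilon g'$. The essential point is that Proposition 1(iii) bounds the information in each observation, however large $g$ and $g'$ may be.

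**PROPOSITION 5.** *Consider algorithms with finite variance and finite $EN$. In* (i) *and* (iii), *let $g=H\varphi$ with real $\varphi\in C_c^\infty(R)$, $|\varphi|\le1$.*

(i) *A path-unbiased algorithm satisfies $(E(FS^0))^2\le55\,EN\,D\xi$.*

(ii) *A nonadaptive path-unbiased algorithm satisfies $(E(FS^{1/2}))^2\le16\|g\|_{L^2}^2\,EN\,D\xi$ for every real $g\in C_c^\infty(R)$.*

(iii) *A many-path algorithm with $E_b\xi=E_bF$ and $E_b\xi^2\le B$ for all $b\in\mathcal B$ satisfies $(E(FS^0))^2\le112\,B\,E_0N$.*

*Proof.* Let $\mathcal G_k$ be generated by $U$ and the first $\min(k,N)$ observations. Each new time is determined by the preceding data. By induction, given $\mathcal G_k$, the path consists of independent bridges between consecutive known points, followed by a free Wiener path.

Therefore $S_k=E(S^0\mid\mathcal G_k)$ is the sum of the values $\ell_t(x,y)$ over these bridges. If the algorithm has stopped or repeats a time, the increment $\Delta=S_{k+1}-S_k$ is zero. Otherwise it has one of the forms

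$$\ell_t(x,Z)\qquad\text{or}\qquad\ell_t(x,Z)+\ell_u(Z,y)-\ell_{t+u}(x,y),$$

where the new observation $Z$ is conditionally Gaussian. Since $(S_k)$ is a martingale, Proposition 1(iii) yields

$$E(\Delta^2\mid\mathcal G_k)\le55\,\chi(N>k). \tag{4.1}$$

The martingale is bounded and starts at zero, so its limit satisfies $ES_\infty=0$ and $ES_\infty^2\le55\,EN$. Now

$$E(FS^0)=E(\xi S^0)=E((\xi-E\xi)S_\infty),$$

and the Schwarz inequality proves (i).

For (ii), condition on $U$, all observations, and $w(1/2)$. Let $t_1<t_2<\cdots$ be the observation times after $t_0=1/2$. The conditional mean of $S^{1/2}$ is

$$\sum_i\ell_{t_i-t_{i-1}}(w(t_{i-1}),w(t_i)).$$

Given $U$, this sum has at most $N$ terms, and they are orthogonal. In the formula of Proposition 1(i), each of $w(t_i)$, $v_+$, and $v_-$ is the sum of $w(1/2)$ and an independent variable. Each thus has a density bounded by $1$. So every term has $L^2$ norm at most $4\|g\|_{L^2}$, and (ii) follows as before.

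For (iii), take $b=\varepsilon g'$, which belongs to $\mathcal B$ for small $\varepsilon>0$. The Girsanov density of a single path is

$$W=\exp\Big(\varepsilon S^0-\frac{\varepsilon^2}2\int_0^1g'(w(s))^2ds\Big)=1+\varepsilon S^0+O(\varepsilon^2).$$

Here and below the remainders depend on $g$ but are uniform in the path and its starting point.

Given the preceding data, the law of the next observation has a density $\Pi$ with respect to its law for $b=0$. By Bayes' formula, $\Pi$ is the ratio of the conditional means of $W$, for the path concerned, after and before that observation. Hence $\Pi=1+\varepsilon\Delta+O(\varepsilon^2)$, where $\Delta$ is uniformly bounded and satisfies (4.1). Since $\Pi$ has conditional mean one, for small $\varepsilon$ we get

$$E_0(-\log\Pi\mid\text{preceding data})\le\tfrac{55}2\varepsilon^2+O(\varepsilon^3)\le28\varepsilon^2 .$$

Let $P_0$ and $P_b$ be the laws of the data, including $U$, after $\min(k,N)$ observations. By the chain rule, the relative entropy of $P_0$ with respect to $P_b$ is at most $28\varepsilon^2E_0N$. This entropy also bounds $\int(\sqrt{dP_b}-\sqrt{dP_0})^2$. For $\xi_k=\xi\chi(N\le k)$, the Schwarz inequality gives

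$$(E_b\xi_k-E_0\xi_k)^2\le28\varepsilon^2E_0N\int\xi_k^2\big(\sqrt{dP_b}+\sqrt{dP_0}\big)^2\le112\,\varepsilon^2B\,E_0N .$$

Let $k\to\infty$, and use $E_bF-E_0F=\varepsilon E(FS^0)+O(\varepsilon^2)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ proves (iii). ∎

Propositions 5(ii) and 2(i) show that, for a nonadaptive path-unbiased algorithm,

$$\Big|\int g\rho_{1/2}\,dc\Big|\le C\big(1+(EN\,D\xi)^{1/2}\big)\|g\|_{L^2},\qquad g\in C_c^\infty(R).$$

Thus $\rho_{1/2}c$ has a density whose $L^2$ norm is at most $C(1+(EN\,D\xi)^{1/2})$. Since $\rho_{1/2}\ge C^{-1}$ on the support of $c$, part (i) of the Theorem is proved.

The lower bound in part (ii) and necessity in part (iii) follow from Proposition 5(i), (iii) and the next statement.

**PROPOSITION 6.** *Suppose that $|E(FS^0)|\le Q$ for every $g=H\varphi$ with real $\varphi\in C_c^\infty(-2K,2K)$, $|\varphi|\le1$. Then $c$ has a density and $\|c\|_H\le C(1+Q)$.*

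*Proof.* Let $\mu=\rho_0c$. Since $\|H\varphi\|_{L^2}=\|\varphi\|_{L^2}\le2K^{1/2}$, Proposition 2(i) gives

$$\Big|\int H\varphi\,d\mu\Big|\le C(1+Q).$$

So on $(-2K,2K)$ the distribution $H\mu:\varphi\mapsto-\int H\varphi\,d\mu$ is a measure of total variation at most $C(1+Q)$.

Subtract from $\mu$ a smooth density supported in $(-K,K)$ and having the same total mass. Call the result $\mu_0$. Outside $[-K,K]$, the distribution $H\mu_0$ is a continuous function, of order $x^{-2}$ at infinity. Hence $H\mu_0$ is a finite measure on $R$.

The Fourier transform of the finite complex measure $\mu_0+iH\mu_0$ vanishes on a half-line. By the theorem of F. and M. Riesz (cf. [9, Chap. II]), such a measure is absolutely continuous. Thus $\mu_0$ and $H\mu_0$ have densities. The density of $H\mu_0$ agrees a.e. with the principal value integral, since both are boundary values of the conjugate Poisson integral of $\mu_0$.

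It follows that $c$ has a density and that $\|\rho_0c\|_H\le C(1+Q)$. For almost every $x$,

$$\rho_0(x)Hc(x)=H(\rho_0c)(x)+\frac1\pi\int\frac{\rho_0(x)-\rho_0(y)}{x-y}\,c(y)\,dy .$$

By Proposition 2(ii), the kernel is bounded by $C|x-y|^{-1/2}$, so the last term has norm at most $C$ in $L^1(-2K,2K)$. Division by $\rho_0\ge C^{-1}$ proves the proposition, and with it the Theorem. ∎

## 5. EXAMPLES

We call $c$ *admissible* if $V(c)<\infty$. By the Theorem, this property is the same for $G=\exp$ and for $G(z)=z$.

*Example 1.* A measure with a nonzero singular part is not admissible. In particular, neither the local time $L(0)$ nor the weight $e^{-L(0)}$ has a path-unbiased estimator with finite variance and finite mean dimension, however the times are chosen.

*Example 2.* The point interaction is approximated by $c_\varepsilon=(2\varepsilon)^{-1}\chi_{[-\varepsilon,\varepsilon]}$, with $K=M=1$. Here

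$$Hc_\varepsilon(x)=\frac1{2\pi\varepsilon}\log\Big|\frac{x+\varepsilon}{x-\varepsilon}\Big|,$$

so $\|c_\varepsilon\|_H$ has order $\log(1/\varepsilon)$. As $\varepsilon\to0$, the Theorem gives the exact orders

$$V_0(c_\varepsilon)\asymp\varepsilon^{-1},\qquad V(c_\varepsilon)\asymp\log^2(1/\varepsilon).$$

*Example 3.* For a compactly supported integrable function of one sign, $Hc$ is locally integrable if and only if $\int|c|\log^+|c|\,dx<\infty$ (Zygmund and M. Riesz; cf. [18]). This is therefore the criterion for admissibility of such potentials.

For instance, $|x|^{-\nu}\chi_{[-1,1]}$ is admissible for all $0<\nu<1$. Nonadaptive algorithms reach only $\nu<1/2$.

*Example 4.* Let $c(x)=|x|^{-1}(\log(1/|x|))^{-\nu}$ for $|x|\le1/2$, and $c(x)=0$ otherwise. This function is integrable for $\nu>1$. By Example 3, it is admissible exactly for $\nu>2$.

The odd function $c(x)\operatorname{sgn}x$, however, is admissible for all $\nu>1$. Indeed, its restriction to $2^{-k-1}<|x|\le2^{-k}$ is an atom multiplied by $O(k^{-\nu})$, and the Hilbert transforms of atoms are uniformly bounded in $L^1$. Thus admissibility is not determined by $|c|$, in contrast to the second moment of (1.2).

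## 6. CONCLUDING REMARKS

For the potentials considered here, the range of Wagner's estimator (1.2) cannot be enlarged by any nonadaptive path-unbiased method. Letting the times depend on the path enlarges the range from $L^2$ to the local Hardy space, and forward simulation suffices for this. Returning to earlier times adds no further potentials. Neither does the use of many paths, under the uniformity required in part (iii) of the Theorem.

The lower bounds concern algorithms that learn about the process through point values. If the transition density is known and only $EF$ is wanted, one can instead place the spatial points on the singularities of $c$, as in the importance sampling of [19, Sect. 4]. Such estimators lie outside our model, as do those that simulate the local time from its known law.

Cost has been measured by the number of path values. The estimator of Proposition 4(i) presupposes an atomic decomposition of $c$, and the work of finding one is not counted. No attempt has been made to optimize the constants.

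Proposition 1 relies on the form of the one-dimensional bridge, and Section 3 uses the existence of local time. The exact class of admissible potentials in higher dimensions, or with dependence on time, is not determined here.
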